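# Active Learning with Finite-Dimensional Convex Losses: The 1/n Barrier and Its Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider proper active learning under bounded noise and a fixed marginal, for losses that are convex in a $k$-dimensional parameter. For every VC class, the minimax excess risk is $\Omega(1/n)$ unless passive learning already converges exponentially. For thresholds or linear separators under a density, at a fixed noise bound, it is at least $e^{-O(k)}\Delta/n$, where $\Delta$ is the best excess risk one can guarantee without labels. A convex loss for thresholds shows that the exponential dependence on $k$ is optimal.

## 1 Introduction

Under bounded noise, an active learner can locate a threshold at an exponential rate. Hanneke and Yang (2010) showed that this advantage can vanish when the goal is to minimize a convex risk. They proved $c/n$ lower bounds in two cases: strictly convex losses with a marginal on one point, and the functions $x-t$ with a particular uniform marginal. Their explanation was that noise far from the decision boundary drags the minimizer. They expected the phenomenon to be general, and left open whether active learning can greatly improve the constant.

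We address both questions for arbitrary nonnegative losses that are convex in a parameter $w\in\mathbb R^k$ and have finite risks. We assume no smoothness or strict convexity, and minimizers need not exist. Fix a positive noise bound, and let $\Delta$ be the minimax excess risk with no labels.

- For every marginal and every VC class, either the active rate is $\Omega(1/n)$ or the passive rate is exponential (Theorem 1).
- Suppose the classifiers can be joined by continuous monotone paths, as thresholds and linear separators can under a density. Then the active rate is at least $e^{-O(k)}\Delta/n$ for every $n$ (Theorem 2).
- If, in addition, the loss is a fixed Lipschitz margin loss with negative slope at zero, applied to an affine function class, the bound improves to $\Omega(\Delta/(kn))$ (Theorem 3).
- Both dependences on $k$ are attained by thresholds under the uniform marginal (Theorem 4).

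In particular, there is a bounded convex surrogate for thresholds, with $O(\log(1/\varepsilon))$ parameters, whose own risk can be minimized to within $\varepsilon$ from $O(\log(1/\varepsilon))$ label requests. Passive learning needs $\Omega(1/\varepsilon)$ labels for the same task. By Theorem 2, this number of parameters is optimal in order among losses with $\Delta$ bounded away from zero.

The idea is as follows. To beat $1/n$, the minimizer must be unaffected by the amount of noise, while still responding to the target classifier. Near a minimizer, however, a convex risk responds to only $k$ linear statistics of the labels. Following a moving boundary while ignoring noise uses a fixed share of these statistics at each spatial scale. Thus $k$ parameters can protect only $O(k)$ scales from dragging. Our construction protects that many, with a constant number of periodic features per scale.

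The lower bounds concern proper algorithms and the convex risk itself. They do not restrict the rates achievable for the 0-1 loss. They also need convexity in the parameter, so they do not cover general nonlinear parametrizations.

Section 2 gives the model, and Section 3 reviews earlier work and proves two lemmas. Section 4 contains the lower bounds and Section 5 the matching examples. Section 6 discusses what remains open.

## 2 Definitions and Notation

Fix a distribution $\mu$ on a space $\mathcal X$ with countably generated $\sigma$-field, a nonempty class $\mathcal H$ of measurable classifiers $h:\mathcal X\to\{-1,+1\}$, and $\eta\in(0,1/2)$. Put
$$\delta=\eta/2,\qquad \beta=1-2\eta .$$
Integrals and $L^1$ norms are with respect to $\mu$.

We identify a label distribution with $p(x)=\mathbb P(Y=+1\mid X=x)$. Let $p_h$ equal $1-\delta$ where $h=+1$, and $\delta$ elsewhere. Then
$$\mathcal B_h=\{p:\ |p-p_h|\le\delta\}$$
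is the set of label distributions with noise at most $\eta$ relative to $h$. The *bounded-noise* family is $\mathcal B=\bigcup_{h\in\mathcal H}\mathcal B_h$.

A *convex loss of dimension $k\ge1$* is a measurable function $L:W\times\mathcal X\times\{-1,+1\}\to[0,\infty)$ that is convex in its first argument. Here $W\subseteq\mathbb R^k$ is nonempty and convex, and $L(w,\cdot,\pm1)$ is integrable for each $w$. The risk, optimal risk and excess risk are
$$R_p(w)=\mathbb E_p L(w,X,Y),\qquad R_p^*=\inf_W R_p,\qquad \mathcal E_p(w)=R_p(w)-R_p^* .$$

An active algorithm sees the $X_i$ in an infinite i.i.d. sequence $(X_i,Y_i)$, adaptively requests $n$ labels, and outputs $\hat w\in W$. A passive algorithm requests the first $n$ labels. Algorithms may be randomized and may know $\mu,\mathcal H,\eta$ and $L$. Let $\mathcal A_n$ and $\mathcal P_n$ be the infima of $\sup_{p\in\mathcal B}\mathbb E\,\mathcal E_p(\hat w)$ over active and passive algorithms, respectively. Since losses can be rescaled, we measure constants relative to
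$$\Delta=\inf_{w\in W}\ \sup_{p\in\mathcal B}\ \mathcal E_p(w)<\infty .$$

Write $D_w=L(w,\cdot,+1)-L(w,\cdot,-1)$, and define the pseudometric $d(w,w')=\|D_w-D_{w'}\|_1$. Since $R_q(w)-R_p(w)=\int(q-p)D_w$,
$$R_q(w)-R_q(w')\le R_p(w)-R_p(w')+d(w,w').\tag{1}$$

Call $w$ *$\gamma$-stable for $h$* if $\mathcal E_p(w)\le\gamma$ for all $p\in\mathcal B_h$. For such a $w$, taking $p=p_h-\delta\,\mathrm{sign}(D_{w'}-D_w)$ gives
$$R_{p_h}(w')-R_{p_h}(w)\ge\delta\, d(w,w')-\gamma\qquad\text{for all }w'\in W.\tag{2}$$

### 2.1 Some Losses and Classes

A *margin loss* has the form $L(w,x,y)=\ell(yf_w(x))$, where $f_w$ is affine in $w$ and $\ell:\mathbb R\to[0,\infty)$ is convex and nonincreasing. Examples are the hinge, logistic and exponential losses of linear predictors.

Call $\mathcal H$ *monotonically connected* if any $h,h'\in\mathcal H$ are joined by a family $(h_\theta)_{\theta\in[0,1]}$ in $\mathcal H$, with $h_0=h$ and $h_1=h'$, of the following kind. There is a measurable $\tau:\mathcal X\to[0,1]\cup\{\infty\}$ such that, for every $\theta\in[0,1]$,
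$$\mu(\tau=\theta)=0\qquad\text{and}\qquad\{h_\theta\ne h\}=\{\tau\le\theta\}\ \text{ up to a null set.}$$
We write $Z(\theta,\theta')=\{\theta<\tau\le\theta'\}$.

Thresholds have this property under every atomless $\mu$. So do linear separators in two or more dimensions when $\mu$ has a density: rotate the coefficient vector along a great circle, through an angle of at most $\pi$.

## 3 Known Results and Two Lemmas

The closest earlier work is that of Hanneke and Yang (2010). Later, Hanneke and Yang (2019) and Ganju et al. (2025) obtained fast 0-1 rates from surrogate losses, under assumptions relating the surrogate minimizer to the Bayes classifier. For the convex risk itself, Sabato and Munos (2014) and Chaudhuri et al. (2015) study how active learning improves the leading constant in linear regression and regular likelihood models. Long and Servedio (2010) and Diakonikolas, Gouleakis, and Tzamos (2019) show that noise can spoil the minimizers of convex margin losses.

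The dimension of general convex surrogates has been studied in connection with calibration. Ramaswamy and Agarwal (2016) obtain lower bounds by noting that optimality in $\mathbb R^k$ can be certified by $k$ linear equations in the distribution. Lemma 2 is a quantitative form of their idea. Surrogates of logarithmic dimension are known for multiclass prediction under low noise (Agarwal and Agarwal, 2015; Nueve et al., 2024). Those results concern consistency, whereas we need the minimizer itself to be almost unaffected by noise.

### 3.1 A Reduction from Bernoulli Sampling

The first lemma uses the coin simulation of Hanneke and Yang (2010), with the concavity of the optimal risk replacing their curvature assumptions.

**Lemma 1.** *If $\gamma>400\,n\mathcal A_n$ for some $n\ge1$, then every $h\in\mathcal H$ has a $\gamma$-stable point.*

*Proof.* Fix a measurable $e$ with $|e|\le\delta$. For $t\in[0,1]$, put $p^t=p_h+(2t-1)e$ and $V(t)=R^*_{p^t}$. The function $V$ is concave. A label from $p^t$ can be simulated by using a Bernoulli$(t)$ coin to choose between $p^1$ and $p^0$. Hence the output of any active algorithm is a randomized function of $n$ such coins.

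Let $m$ be the least even integer with $m\ge\pi\sqrt{2n}$, so $m^2\le42n$. Put $\alpha=\pi/(2m)$ and $t_i=\sin^2(i\alpha)$ for $0\le i\le m$. The coins with means $t_{i-1}$ and $t_{i+1}$ have Hellinger affinity $\cos2\alpha$. By Le Cam's inequality, their $n$-fold products have common mass at least
$$\tfrac12\cos^{2n}(2\alpha)\ge\tfrac12(1-4n\alpha^2)\ge\tfrac14 .$$
For $0<i<m$, write $t_i=\lambda t_{i-1}+(1-\lambda)t_{i+1}$ and $g_i=V(t_i)-\lambda V(t_{i-1})-(1-\lambda)V(t_{i+1})$. Every $w$ satisfies
$$\lambda\,\mathcal E_{p^{t_{i-1}}}(w)+(1-\lambda)\,\mathcal E_{p^{t_{i+1}}}(w)\ge g_i,$$
so $g_i\le4\mathcal A_n$.

Summing the slope changes of the piecewise linear interpolant of $V$ gives
$$V(\tfrac12)-\frac{V(0)+V(1)}2=\sum_{i=1}^{m-1}\frac{\min(t_i,1-t_i)}2\left(\frac{g_i}{t_i-t_{i-1}}+\frac{g_i}{t_{i+1}-t_i}\right).$$
For $i\le m/2$, the two gaps equal $\sin((2i\mp1)\alpha)\sin\alpha\ge\sin(i\alpha)/m\ge t_i/m$. The case $i>m/2$ is symmetric. The sum is therefore at most $4m^2\mathcal A_n\le168n\mathcal A_n$. Consequently
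$$\mathcal E_{p_h+e}(w)+\mathcal E_{p_h-e}(w)\le2\mathcal E_{p_h}(w)+336\,n\mathcal A_n$$
for all $w$ and $e$. Any $w$ with small enough $\mathcal E_{p_h}(w)$ is thus $\gamma$-stable. $\square$

### 3.2 The Sensitivity of a Minimizer

By Auerbach's lemma, a subspace $U\subseteq L^1$ of dimension at most $k$ has a basis of unit vectors $e_i$ whose coordinate functionals have norm one. So $s=\sum_i|e_i|$ satisfies
$$\int s\le k,\qquad |u|\le\|u\|_1\,s\quad\text{a.e., for each }u\in U.\tag{3}$$
This is a standard bound in sensitivity sampling (see Langberg and Schulman, 2010).

**Lemma 2.** *If $\delta\le p\le1-\delta$, there is a function $s_p\ge0$ with $\int s_p\le k$ such that, for all label distributions $q$ and all $w,w'\in W$,*
$$R_q(w)-R_q(w')\le\frac2\delta\,d(w,w')\int|q-p|\,s_p+\frac4\delta\,\mathcal E_p(w).$$

*Proof.* We first construct an affine minorant of the loss. This step is a version of the disintegration theorem of Strassen (1965).

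Let $\xi=(X,Y)$ have label distribution $p$. Take increasing finite partitions $\mathcal G_j$ that generate the $\sigma$-field, with $\mathcal G_0$ trivial, and ignore null cells. For a cell $S$, the function $F_S(w)=\mathbb E[L(w,\xi)\mathbf 1_S(\xi)]$ is finite and convex on $W$.

If an affine function lies below a sum of two finite convex functions on $W$, it is a sum of affine minorants of the two (Rockafellar, 1970, Theorem 31.1). Starting from the constant $R_p^*$, we can therefore choose affine functions $a_S\le F_S$ that are additive under refinement. Put $a_j(w,\xi)=a_S(w)/\mathbb P(S)$ for $\xi\in S\in\mathcal G_j$. Then
$$\mathbb E[L(w,\xi)\mid\mathcal G_j]-a_j(w,\xi)$$
is a nonnegative martingale with mean $\mathcal E_p(w)$. By martingale convergence and Fatou's lemma, $a_j(w,\xi)$ converges almost surely to some $a(w,\xi)\le L(w,\xi)$, with $\mathbb E[L-a]\le\mathcal E_p(w)$. In particular $\mathbb E\,a(w,\xi)\ge R_p^*$.

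The map $w\mapsto\tilde D_w=a(w,\cdot,+1)-a(w,\cdot,-1)\in L^1$ is affine. Since $\delta\le p\le1-\delta$,
$$\|D_w-\tilde D_w\|_1\le\mathcal E_p(w)/\delta,\qquad R_q(w)\ge R_p^*+\int(q-p)\tilde D_w.\tag{4}$$
Let $s_p$ be given by (3) for the span of the differences $\tilde D_w-\tilde D_{w'}$.

Now put $\epsilon=\mathcal E_p(w)$ and $d=d(w,w')$. Apply the first part of (4) at $w$ and the second at $w'$ to get
$$R_q(w)-R_q(w')\le\frac{2\epsilon}\delta+\int(q-p)(\tilde D_w-\tilde D_{w'}).$$
We may assume that the left side is positive. Then (1) gives $\mathcal E_p(w')\le\epsilon+d$, and so
$$\|\tilde D_w-\tilde D_{w'}\|_1\le d+(2\epsilon+d)/\delta\le2(d+\epsilon)/\delta .$$
The integral above is at most this norm times $\min\{1,\int|q-p|s_p\}$, which proves the lemma. $\square$

## 4 General Results for Finite-Dimensional Convex Losses

**Theorem 1.** *Suppose $\mathcal H$ is totally bounded in $L^1(\mu)$, as every class of finite VC dimension is. For every convex loss of finite dimension, there are constants $c,C>0$ such that either $\mathcal A_n\ge c/n$ for all $n\ge1$, or $\mathcal P_n\le Ce^{-cn}$ for all $n\ge1$.*

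Under these conditions, active learning can never turn a passive rate of order $1/n$ into a faster one.

*Proof of Theorem 1.* Suppose $\inf_n n\mathcal A_n=0$. By Lemma 1, every $h$ has $\gamma$-stable points for all $\gamma>0$.

The $L^1$ closure $K$ of $\{p_h:h\in\mathcal H\}$ is compact. It is covered by the relatively open sets
$$O_p=\Big\{q\in K:\int|q-p|\,s_p<\delta^2/4\Big\},\qquad p\in K .$$
By the Lebesgue number lemma, there is $\zeta>0$ with the following property. Each $g\in\mathcal H$ has some $p(g)\in K$ such that $p_h\in O_{p(g)}$ whenever $h\in\mathcal H$ and $\mu(h\ne g)\le\zeta$.

Suppose $p_h\in O_p$, let $\epsilon=\mathcal E_p(w)$, and let $w'$ be $\gamma$-stable for $h$. With $d=d(w,w')$, inequality (2) and Lemma 2 give
$$\delta d-\gamma\le R_{p_h}(w)-R_{p_h}(w')\le\delta d/2+4\epsilon/\delta .$$
Thus $d\le2\gamma/\delta+8\epsilon/\delta^2$. For $q\in\mathcal B_h$, (1) gives $\mathcal E_q(w)\le\gamma+\delta d/2+4\epsilon/\delta+d$. Letting $\gamma\to0$,
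$$\mathcal E_q(w)\le10\,\mathcal E_p(w)/\delta^2\qquad\text{for all }q\in\mathcal B_h.\tag{5}$$

Take a finite $(\beta\zeta/2)$-cover $G\subseteq\mathcal H$ in the distance $\mu(g\ne h)$. The passive algorithm chooses $\hat g\in G$ with the fewest sample mistakes, and outputs $\hat w$ with $\mathcal E_{p(\hat g)}(\hat w)\le e^{-n}$.

Under $q\in\mathcal B_h$, the excess 0-1 error of $g$ lies between $\beta\mu(g\ne h)$ and $\mu(g\ne h)$. By Hoeffding's inequality, $\mu(\hat g\ne h)\le\zeta$ except with probability at most $2|G|e^{-n\beta^2\zeta^2/8}$. When this holds, (5) applies. In all cases,
$$\mathcal E_q(\hat w)\le R_{p(\hat g)}(\hat w)/\delta\le\big(1+\max_{g\in G}R^*_{p(g)}\big)/\delta .$$
The expected excess risk is therefore exponentially small, uniformly in $q$. $\square$

For connected classes, the constant can be bounded in terms of $k$, $\eta$ and $\Delta$ alone.

**Theorem 2.** *There is a universal constant $C_0$ such that, if $\mathcal H$ is monotonically connected, every convex loss of dimension $k$ satisfies*
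$$\mathcal A_n\ge e^{-C_0k/\eta^3}\,\frac\Delta n\qquad\text{for all }n\ge1 .$$

For example, take $f_t(x)=x-t$ with $t\in\mathbb R$, a margin loss with $\ell(z)\to0$ as $z\to\infty$, and any atomless marginal of bounded support. The two constant labelings each have optimal risk zero, and their risks sum to at least $2\ell(0)$. So $\Delta\ge\ell(0)$, and $\mathcal A_n\ge c(\eta)\ell(0)/n$. This contains Theorem 2 of Hanneke and Yang (2010), with a constant independent of the marginal and of the shape of $\ell$.

*Proof of Theorem 2.* Fix $\gamma>400n\mathcal A_n$, and choose a $\gamma$-stable point $w_h$ for each $h$. For $q\in\mathcal B_{h'}$, (1) gives $\mathcal E_q(w_h)\le2\gamma+d(w_h,w_{h'})$. Hence
$$\Delta\le2\gamma+\sup_{h,h'}d(w_h,w_{h'}).\tag{6}$$
Fix $h,h'$ and a path between them. Write $w_\theta=w_{h_\theta}$, and put
$$r=16\gamma/\delta^3,\qquad J=\lfloor16k/\delta^3\rfloor+1,\qquad N=2^{J+1}.$$

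*Step 1: every $r$-separated subset of $\{w_\theta\}$ has fewer than $N$ elements.* Suppose that $\theta_1<\dots<\theta_N$ give points at pairwise distances at least $r$. In this step, write $w_i=w_{\theta_i}$ and $p_i=p_{h_{\theta_i}}$.

Consider a pair of indices $i$ and $j=i+2^l$, where $1\le l\le J$, with midpoint $m=i+2^{l-1}$. Put $d=d(w_i,w_j)$ and $H(t)=R_{p_t}(w_j)-R_{p_t}(w_i)$. By (2), both $a=H(i)$ and $b=-H(j)$ are at least $\delta d/2$. The differences $H(i)-H(m)$ and $H(m)-H(j)$ sum to $a+b$. Therefore
$$H(m)-H(j)\ge a\qquad\text{or}\qquad H(i)-H(m)\ge b .$$

In the first case, let $q=p_i+(1+\delta)(p_j-p_m)$. Up to a null set, $q$ differs from $p_i$ only on $Z(\theta_m,\theta_j)$, where its values are $2\delta^2$ or $1-2\delta^2$. So $q$ is a label distribution, and
$$R_q(w_i)-R_q(w_j)=(1+\delta)\big(H(m)-H(j)\big)-a\ge\delta a\ge\delta^2d/2 .$$
Apply Lemma 2 at $p_i$. Its last term is at most $4\gamma/\delta\le\delta^2d/4$, so
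$$\int_{Z(\theta_m,\theta_j)}s_{p_i}\ge\delta^3/8 .$$
We assign the set $Z(\theta_m,\theta_j)$ to the index $i$.

In the second case, the same argument with $q=p_j+(1+\delta)(p_i-p_m)$ gives $\int_{Z(\theta_i,\theta_m)}s_{p_j}\ge\delta^3/8$. We assign $Z(\theta_i,\theta_m)$ to $j$.

Each $l$ contributes at least $N/2$ pairs, so some index $i$ is assigned at least $J/2$ sets. These sets are disjoint, because each covers the indices at distance $2^{l-1}$ to $2^l$ on one side of $i$. Thus $k\ge\int s_{p_i}\ge J\delta^3/16>k$, a contradiction.

*Step 2: the stable points have no large jumps.* Let $T$ be a maximal $r$-separated subset of $\{w_\theta\}$, and choose $\bar w_\theta\in T$ within $r$ of $w_\theta$. For $\theta<\theta'$, adding the two instances of (2) gives
$$2\delta\,d(w_\theta,w_{\theta'})-2\gamma\le\int_{Z(\theta,\theta')}|D_{w_\theta}-D_{w_{\theta'}}|.\tag{7}$$
The right side is at most $2r+\int_{Z(\theta,\theta')}|D_{\bar w_\theta}-D_{\bar w_{\theta'}}|$. Since $T$ is finite and $\tau$ has no atoms in $[0,1]$, this is at most $3r$ whenever $\theta'-\theta$ is small enough, uniformly in $\theta$. In that case $d(w_\theta,w_{\theta'})\le2r/\delta$ and $d(\bar w_\theta,\bar w_{\theta'})\le3r/\delta$.

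A fine partition of $[0,1]$ therefore gives a walk in $T$ from $\bar w_0$ to $\bar w_1$ with steps of length at most $3r/\delta$. Erasing its loops, we obtain $d(w_h,w_{h'})\le3Nr/\delta$. By (6), $\Delta\le50N\gamma/\delta^4$. Let $\gamma$ decrease to $400n\mathcal A_n$, and note that $N\le4\cdot2^{128k/\eta^3}$. $\square$

For the hinge and logistic losses, and others like them, the dependence on $k$ is much milder.

**Theorem 3.** *Let $\mathcal H$ be monotonically connected. Let $L$ be a margin loss of dimension $k$, where $\ell$ is $\Lambda$-Lipschitz and has left derivative $-\lambda<0$ at zero. Then, for a universal constant $c_0>0$ and all $n\ge1$,*
$$\mathcal A_n\ge\frac{c_0\eta^2\lambda}{\Lambda k}\cdot\frac\Delta n .$$

*Proof of Theorem 3.* The function $z\mapsto\ell(-z)-\ell(z)$ has slope in $[\lambda,2\Lambda]$. Hence
$$\lambda|f_w-f_{w'}|\le|D_w-D_{w'}|\le2\Lambda|f_w-f_{w'}| .$$
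Let $s$ be given by (3) for the span of the differences $f_w-f_{w'}$. Then $|D_w-D_{w'}|\le(2\Lambda/\lambda)\,d(w,w')\,s$ almost everywhere.

Take $\gamma$, the stable points and the path as in the previous proof. Cut $[0,1]$ into $m=\lceil2\Lambda k/(\lambda\delta)\rceil$ intervals $[\theta,\theta']$, each with $\int_{Z(\theta,\theta')}s\le k/m$. On each interval, (7) gives $d(w_\theta,w_{\theta'})\le2\gamma/\delta$. By (6),
$$\Delta\le2\gamma+2m\gamma/\delta\le7\Lambda k\gamma/(\lambda\delta^2).$$
Let $\gamma$ decrease to $400n\mathcal A_n$. $\square$

## 5 One-Dimensional Thresholds with Extremal Convex Losses

In this section $\mu$ is uniform on $[0,1)$, and $\mathcal H=\{h_\theta:\theta\in[0,1]\}$, where $h_\theta(x)=+1$ exactly when $x\ge\theta$. The positive constants $c,C,k_0$ depend only on $\eta$, unless stated otherwise.

**Theorem 4.**

*(a) For every $k$, there is a margin loss of dimension $k$, with $\ell$ the logistic loss, such that $\Delta\ge c$ and, for all $n\ge1$,*
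$$\mathcal A_n\le C\Big(e^{-cn}+\frac1{kn}\Big).$$

*(b) For every $k\ge k_0$, there is a convex loss of dimension $k$ with values in $[0,2]$ such that $\Delta\ge c$ and, for all $n\ge1$,*
$$\mathcal A_n\le C\Big(e^{-cn}+\frac{e^{-ck}}n\Big),\qquad \mathcal P_n\ge\frac cn .$$
*Moreover, there is a linear function $\vartheta$ such that $|\vartheta(w)-\theta|\le C(\mathcal E_p(w)+e^{-ck})$ for all $w\in W$, $\theta\in[0,1]$ and $p\in\mathcal B_{h_\theta}$.*

Taking $n$ large shows that Theorems 2 and 3 have the right dependence on $k$. The last claim shows that the loss in (b) is a meaningful surrogate: its excess risk controls the excess 0-1 error, up to $Ce^{-ck}$.

Both parts use the same algorithm. Given $N$, let $I_i=[i/N,(i+1)/N)$ for $0\le i<N$.

**Lemma 3.** *Let $0\le L\le\bar L$, and let $g$ be continuous and $\alpha$-strongly convex on a compact interval. Suppose that each $i$ has a segment $t\mapsto w_i(t)$ in $W$, defined on that interval, with the following property. Whenever $p\in\mathcal B_{h_\theta}$ and $\theta\in\overline{I_i}$, the segment contains a minimizer of $R_p$, and*
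$$R_p(w_i(t))=\mathrm{const}(p,i)+\frac{g(t)+m_it}N,\qquad m_i=\mathbb E_p[Y\mid X\in I_i].$$
*Then $\mathcal A_n\le C\bar Le^{-cn}+1/(\alpha Nn)$.*

*Proof.* We use the following result of Burnashev and Zigangirov (1974), in the bounded-noise form given by Castro and Nowak (2008). A learner that may request $n$ independent labels at points of its choice can achieve $\mathbb E|\hat\theta-\theta|\le Ce^{-cn}$, uniformly over $\mathcal B$.

This carries over to our model. Cut $[0,1)$ into $2^n$ equal intervals, and each interval into $2^n$ equal pieces. Choose a piece number at random, once. Answer a request at $x$ with a fresh example from that piece of the interval containing $x$. Except with probability at most $2^{-n}$, no chosen piece contains $\theta$. The answers then follow a member of $\mathcal B$ whose threshold is within $2^{-n}$ of $\theta$.

Spend $\lfloor n/2\rfloor$ labels computing $\hat\theta$, and choose $i$ with $\hat\theta\in\overline{I_i}$. Let $\hat m$ be the average of $\lceil n/2\rceil$ fresh labels from $I_i$. Output $w_i(\hat t)$, where $\hat t$ minimizes $g(t)+\hat mt$.

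If $\theta\in\overline{I_i}$, strong convexity bounds the excess risk by $(\hat m-m_i)^2/(2\alpha N)$, which has expectation at most $1/(\alpha Nn)$. Otherwise, replace $p$ by $1-p$ between $\theta$ and $I_i$. This moves the threshold into $\overline{I_i}$, preserves $m_i$, and changes every excess risk by at most $2\bar L|\hat\theta-\theta|$. $\square$

*Proof of Theorem 4(a).* Take $N=k$, $b=\log((1-\eta)/\eta)$ and $W=[-b,b]^k$. Let $f_w=w_i$ on $I_i$. With $\psi(z)=\log(2\cosh(z/2))$, the logistic risk is
$$R_p(w)=\frac1k\sum_i\big(\psi(w_i)-m_iw_i/2\big).$$
If $\theta\in\overline{I_i}$, every other cell has $|m_j|\ge\beta=2\psi'(b)$. So its optimal coordinate is $-b$ for $j<i$ and $b$ for $j>i$. Since $\psi''\ge\eta(1-\eta)$ on $[-b,b]$, Lemma 3 applies with $t=-w_i/2$. The two constant labelings give $\Delta\ge\ell(0)-\ell(b)>0$. $\square$

For (b), we embed a grid of thresholds in a polytope and extend the 0-1 loss convexly, in the spirit of Finocchiaro, Frongillo, and Waggoner (2019). Reusing a bounded number of coordinates at each scale is an idea familiar from the embedding of Assouad (1983).

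Put $a=\lceil104/\beta\rceil$ and $M=4a^2+2$. Let $J\ge2$ and $N=2^J$. For $j\in\{0,\dots,N\}$, define $\phi(j)\in\mathbb R^{M(J+1)}$ by
$$\phi(j)_{l,r}=\mathbf 1\big[\lfloor j/2^l\rfloor\equiv r\pmod M\big],\qquad0\le l\le J,\quad0\le r<M .$$
Let $W$ be the convex hull of these points. Let $\Pi(w)$ be the set of distributions $\nu$ on $\{0,\dots,N\}$ with $\mathbb E_\nu\phi=w$. A point $w$ need not determine $\nu$, but the next lemma shows that the ambiguity is a small fraction of the spread of $\nu$.

**Lemma 4.** *Fix $0\le i<N$, and let $\rho(j)$ be the distance from $j$ to $\{i,i+1\}$. For every $w\in W$ and $\nu\in\Pi(w)$,*
$$\sum_{v=0}^{N-1}\ \max_{\nu'\in\Pi(w)}\big|\nu'[0,v]-\nu[0,v]\big|\le\frac{26}a\,\mathbb E_\nu\rho\le\frac\beta4\,\mathbb E_\nu\rho .$$

*Proof.* An *$l$-block* is a set $\{b2^l,\dots,(b+1)2^l-1\}$ with $b\in\mathbb Z$. For $0\le l\le J$, let $U_l$ consist of the $(l+1)$-block containing $i$ and the $a^2$ such blocks on each side of it. Then $U_l$ is a union of $M$ consecutive $l$-blocks. The sets $U_l$ increase, and $U_J\supseteq\{0,\dots,N\}$. Put
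$$t_l=\nu(U_l^c)\le\nu(\rho\ge a^22^{l+1}),\qquad T_l=t_l+\dots+t_J .$$

Let $\nu'\in\Pi(w)$. For a union $S$ of $l$-blocks, let $\tilde S$ be the set of period $M2^l$ that agrees with $S$ on $U_l$. Its probability is a sum of coordinates of $w$, so $\nu'(\tilde S)=\nu(\tilde S)$.

For $l<J$, apply this at level $l+1$ to $S=U_{l+1}\setminus U_l$. Here $S\subseteq\tilde S\subseteq U_l^c$, so $\nu'(S)\le t_l$. Summing gives $\nu'(U_l^c)\le T_l$. It follows that every union $S$ of $l$-blocks satisfies
$$|\nu'(S)-\nu(S)|\le2T_l .$$

Set $l(v)=0$ if $|v-i|<2a$. Otherwise, define $l(v)$ by $a2^{l(v)}\le|v-i|<a2^{l(v)+1}$. Let $K(v)$ be the $l(v)$-block containing $v$ if $l(v)\ge1$, and the empty set if $l(v)=0$. The integers up to $v$ lie between two unions of $l(v)$-blocks that differ by $K(v)$. So the $v$th summand is at most $\nu(K(v))+2T_{l(v)}$.

At most $a2^{l+2}$ values of $v$ have $l(v)=l$. Therefore
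$$\sum_v2T_{l(v)}\le8a\sum_l2^{l+1}t_l\le\frac{16}a\,\mathbb E_\nu\rho .$$

If $j\in K(v)$, then $|j-v|<|v-i|/a$ and $|v-i|\ge2a$. Hence $|j-i|\ge|v-i|/2\ge a$ and $|j-v|<2|j-i|/a$. So each $j$ lies in at most $5|j-i|/a\le10\rho(j)/a$ of the sets $K(v)$, if it lies in any. This gives $\sum_v\nu(K(v))\le(10/a)\,\mathbb E_\nu\rho$. $\square$

*Proof of Theorem 4(b).* Take $k_0=3M$ and $J=\lfloor k/M\rfloor-1$, and pad with zero coordinates. Then $1/N\le Ce^{-ck}$.

Since $M$ is even, each binary digit of $j$ is a linear function of $\phi(j)$. So $o(w)=\nu(j\text{ odd})$ and $\vartheta(w)=\mathbb E_\nu[j/N]$ are linear in $w$ and do not depend on the choice of $\nu\in\Pi(w)$. Define
$$L(w,x,y)=\min_{\nu\in\Pi(w)}\nu\{j:h_{j/N}(x)\ne y\}+\frac\beta{4N}\Big(o(w)-\frac12\Big)^2 .$$
The first term is the value of a linear program with right-hand side $w$. Thus $L$ is convex in $w$, and its values lie in $[0,2]$.

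*The risk.* Let $p\in\mathcal B_{h_\theta}$ with $\theta\in\overline{I_i}$. Let $\mathrm{er}(j)$ be the 0-1 error of $h_{j/N}$, and put $w_i(t)=(1-t)\phi(i)+t\phi(i+1)$ for $t\in[0,1]$. By Lemma 4 with $\mathbb E_\nu\rho=0$, the point $w_i(t)$ has only one representing distribution. Hence
$$R_p(w_i(t))=\mathrm{er}(i)+\frac1N\Big(m_it+\frac\beta4\big(t-\tfrac12\big)^2\Big).\tag{8}$$

For any $w\in W$ and $\nu\in\Pi(w)$, put $t=\nu(j>i)$. We claim that
$$R_p(w)\ge R_p(w_i(t))+\frac\beta{2N}\,\mathbb E_\nu\rho .\tag{9}$$
This follows from three estimates.

- For $x\in I_v$, we have $h_{j/N}(x)=+1$ exactly when $j\le v$. By Lemma 4, the expected first term of $L$ is therefore at least $\mathbb E_\nu\mathrm{er}(j)-\beta\,\mathbb E_\nu\rho/(4N)$.
- Moving $j$ to the nearest point of $\{i,i+1\}$ lowers $\mathrm{er}(j)$ by at least $\beta\rho(j)/N$.
- The same move changes $o(w)$ by at most $\mathbb E_\nu\rho$. It thus changes the second term of $L$ by at most $\beta\,\mathbb E_\nu\rho/(4N)$.

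By (8) and (9), Lemma 3 applies with $\alpha=\beta/2$, which gives the bound on $\mathcal A_n$. Since $|j/N-\theta|\le(\rho(j)+1)/N$, (9) also gives
$$|\vartheta(w)-\theta|\le\frac2\beta\,\mathcal E_p(w)+\frac1N .\tag{10}$$
Taking $\theta=0$ and $\theta=1$ shows that $\Delta\ge\beta/8$.

*Passive learning with $n\le N/8$.* Consider the noiseless thresholds $0$ and $1/(2n)$. By (10), the two excess risks of any $w$ sum to at least $\beta/(8n)$. The first $n$ labels coincide with probability $(1-1/(2n))^n\ge1/2$. So $\mathcal P_n\ge\beta/(32n)$.

*Passive learning with $n>N/8$.* Put
$$\theta=\frac1{2N},\qquad\sigma=\frac{\beta\delta}4\sqrt{\frac N{8n}},\qquad p^\pm=p_{h_\theta}\pm\frac\sigma2\mathbf 1_{I_0}.$$
These distributions lie in $\mathcal B_{h_\theta}$, take values in $[\delta/2,1-\delta/2]$, and have $m_0=\pm\sigma$. By (8), their minimizers are at $t=1/2\mp2\sigma/\beta\in[0,1]$. By (8) and (9), the two excess risks of any $w$ sum to at least $2\sigma^2/(\beta N)$.

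The Kullback–Leibler divergence between the two laws of the learner's observations is at most $4n\sigma^2/(\delta N)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Hence
$$\mathcal P_n\ge\frac{\sigma^2}{2\beta N}=\frac{\beta\delta^2}{256\,n}.\qquad\square$$

## 6 Discussion

For VC classes, the dragging effect identified by Hanneke and Yang limits every finite-dimensional convex loss, apart from problems that passive learning already solves exponentially fast. Its size, however, depends strongly on the form of the loss. For thresholds under the uniform marginal, at a fixed noise bound, the infimum of $n\mathcal A_n/\Delta$ over $n$ and over convex losses of dimension $k$ with $\Delta>0$ is $e^{-\Theta(k)}$ as $k\to\infty$. For the logistic loss on affine classes it is $\Theta(1/k)$.

Several questions remain. We have not optimized the factor $\eta^{-3}$ in Theorem 2. We do not know whether margin losses that are not Lipschitz, such as the exponential loss, obey a bound polynomial in $1/k$. Finally, our construction is specific to thresholds, and it would be interesting to find an efficiently computable analogue for linear separators.
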